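# The Non-Convex Regularized Bundle Method Can Stall on a Linear SVM and on an Open Set of Piecewise Linear Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-convex regularized bundle method (NRBM) of Do and Artières replaces the line search of classical bundle methods by an artificial cutting plane, inserted in a step called NullStep2. Its published convergence theorem assumes that this step occurs finitely often. Whether this assumption always holds, or can be dropped, was left open. We answer both questions negatively for the method without line search, in exact arithmetic.

First, we give one linear SVM in the plane, with the usual hinge subgradient, on which NRBM started at the origin stalls at a non-optimal point for every memory size and every rule for removing cuts. Second, for every memory size $M$, with the oldest cut removed first, we give an open set of piecewise linear risks and starting points in dimension $M+1$ on which NRBM stays away from all stationary points. Here the oracle returns the gradient of an active piece. In both cases the approximation gap tends to zero.

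Finally, for the oldest-first rule, we show that the assumption implies stationarity of cluster points for semi-algebraic Lipschitz risks, but not for all Lipschitz risks. The published theorem is therefore false as stated.

**Keywords:** optimization, non-convex, non-smooth, bundle method, regularized risk, counterexample

## 1. Introduction

Training a model often amounts to solving

$$\min_{w\in\mathbb R^D} f(w),\qquad f(w)=\frac\lambda2\|w\|^2+R(w), \tag{1}$$

where the risk $R$ is Lipschitz and may be non-smooth. When $R$ is convex, regularized bundle methods (Smola et al., 2008) maintain a lower model of $f$. The gap between the best observed value and the minimum of this model certifies the accuracy of the solution.

Do and Artières (2012) carried this approach over to non-convex risks and limited memory. Their method, NRBM, still drives the gap to zero and needs no line search. When a new cutting plane cannot be reconciled with the best point, NRBM discards it and inserts an artificial one. This is the NullStep2 case. Their analysis uses two assumptions:

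- **H1:** $R$ is Lipschitz.
- **H2:** the run contains finitely many NullStep2 iterations.

Their Theorem 6 states that, under H1 and H2, every cluster point of the best iterates is stationary. H2 is a condition on the run and cannot be checked in advance. The authors acknowledge that it is disputable, give heuristic and experimental reasons to expect it, and leave a full convergence proof open.

We show that no such proof exists, even for very simple risks.

1. **Failure for every memory policy (Theorem 1).** There is a linear SVM in $\mathbb R^2$ with four distinct examples on which NRBM, started at or near the origin with the usual hinge subgradient, performs a NullStep2 at least every fourth iteration. The gap decreases doubly exponentially while the best point stays fixed and non-optimal. This holds for every memory size and removal rule, including full memory. The data satisfy exact algebraic relations.

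2. **Failure that survives perturbation (Theorem 2).** For every $M$, with the oldest cut removed first and an oracle that returns the gradient of an active piece, there is a risk with $M+3$ affine pieces in $\mathbb R^{M+1}$ on which NRBM never approaches a stationary point. This remains true after any small change to all coefficients and to the starting point. So no genericity condition on such risks can replace H2.

3. **What H2 does give (Theorems 3 and 4).** For the oldest-first rule, the conclusion of Theorem 6 of Do and Artières holds when $R$ is also semi-algebraic. It fails for some Lipschitz risks in the plane, on runs with no null step at all.

Section 2 recalls the method and discusses earlier work. Section 3 treats the convex case and Section 4 the non-convex case. Section 5 studies runs that satisfy H2.

## 2. Background on the Non-Convex Regularized Bundle Method

Replacing $R(w)$ by $R(\sqrt\lambda\,w)$ turns an example for $\lambda=1$ into one for any $\lambda>0$, so we take $\lambda=1$. We write $\partial$ for the Clarke subdifferential (Clarke, 1983) and call $w$ *stationary* if $0\in\partial f(w)$.

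### 2.1 The Algorithm

We restate Algorithms 4–6 of Do and Artières (2012), with the regularizer added to each cutting plane. A *cut* is then a function $q(w)=\frac12\|w-z\|^2+\text{const}$, and we call $z$ its *center*. Each cut carries a locality measure $s\ge0$.

At iteration $t$ the oracle returns $f(w_t)$ and $g_t\in\partial f(w_t)$. They define the *raw cut*

$$f(w_t)+\langle g_t,w-w_t\rangle+\tfrac12\|w-w_t\|^2 .$$

Let $w_t^*$ be the best point so far and $F_t=f(w_t^*)$. The method stores a working set of cuts and one aggregated cut. At $t=1$ both consist of the raw cut, with $s=0$. For $t\ge2$, put $d=\|w_t-w^*_{t-1}\|$.

*Descent step* ($f(w_t)<F_{t-1}$). Every stored locality measure, including the aggregated one, increases by $d^2/2$. Every stored cut is lowered, if necessary, until $q(w_t)\le F_t-s$. The new cut is the raw cut, with $s=0$.

*Null step* ($f(w_t)\ge F_{t-1}$). The new cut has $s=d^2/2$. If

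$$\langle g_t,w_t-w_t^*\rangle<d^2, \tag{2}$$

the iteration is a *NullStep2*, and the new cut is the *flat cut*

$$F_t-\tfrac12d^2+\tfrac12\|w-w_t^*\|^2. \tag{3}$$

Otherwise the new cut is the raw cut, provided it satisfies $q(w_t^*)\le F_t-s$. If it does not, it is lowered until $q(w_t)=F_t$. Condition (2) is the test $L>U$ of the original paper.

The new cut enters the working set, and older cuts may leave. A *removal rule* is any way of choosing them. The *oldest-first rule with memory $M$* keeps the last $M$ cuts.

The *model* is the maximum of the working cuts and the aggregated cut. Its minimizer is $w_{t+1}$, its minimum is $\ell_t$, and $\mathrm{gap}_t=F_t-\ell_t$. The new aggregated cut and its locality measure $\tilde s_t$ are the averages of the cuts and of their measures under the optimal multipliers. Thus $w_{t+1}$ is the corresponding average of the centers, and the new aggregated cut is $\ell_t+\frac12\|w-w_{t+1}\|^2$.

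We study the infinite run, without the stopping test.

### 2.2 Basic Properties

The following facts are essentially Lemma 4 of Do and Artières (2012). We include a proof for completeness.

**Lemma 1** *Under H1 and for any removal rule, $\mathrm{gap}_t$ is non-increasing, tends to zero, and satisfies*

$$\tilde s_t+\tfrac12\|w_{t+1}-w_t^*\|^2\le \mathrm{gap}_t. \tag{4}$$

**Proof** Every cut satisfies $q(w_t^*)\le F_t-s$, and averaging preserves this inequality. For the new aggregated cut it reads (4).

In the model at iteration $t$, the aggregated cut has center $w_t$. Its minimum is at least $F_t-\mathrm{gap}_{t-1}$; if it was just lowered, this follows from (4) at $t-1$. The new cut is at least $F_t$ at $w_t$.

All centers and iterates have norm at most $G$, the larger of $\|w_1\|$ and the Lipschitz constant of $R$. Averaging these two cuts with weights $1-\alpha$ and $\alpha$ therefore gives

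$$\mathrm{gap}_t\le(1-\alpha)\,\mathrm{gap}_{t-1}+2\alpha^2G^2\qquad(0\le\alpha\le1).$$

Taking $\alpha=0$ gives monotonicity. The limit of the gap is at most $2\alpha G^2$ for every $\alpha>0$, so it is zero. ∎

### 2.3 Related Work

Classical non-convex bundle methods obtain stationarity through a line search, under a semismoothness condition (Kiwiel, 1985). Other bundle methods have guarantees for functions that are lower-$C^1$ or upper-$C^1$ at each point (Dao et al., 2014), or weakly convex (Liang et al., 2023). None of these methods uses the cut (3).

Oracle lower bounds show that deterministic methods need many queries on Lipschitz functions in high dimension (Jordan et al., 2022; Kornowski, 2026; Ding and Yuan, 2026). They concern a finite budget. They do not exclude convergence in the limit on a fixed risk, which is the question here.

The closest earlier examples concern other algorithms. Wolfe (1975) showed that steepest descent can jam on a convex function. Daniilidis and Drusvyatskiy (2020) built Lipschitz functions on which subgradient dynamics cycle away from stationary points, and Theorem 4 follows that idea. Li (2026) showed that stochastic subgradient iterates can be attracted to a non-minimizing point of a semi-algebraic function. Lemma 3 adapts the distance argument for relaxation methods (Motzkin and Schoenberg, 1954). We know of no published example in which H2 fails.

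## 3. Convergence Analysis for NRBM: Convex Case

### 3.1 Assumptions and Construction

We use the usual hinge subgradient: an example with margin exactly one contributes zero. Let $\rho>0$ be a sufficiently small rational number, and put

$$a_0=(12,0),\quad a_1=(-5,3),\quad a_2=\tfrac{34}{35}(12,-3),\quad p=\rho\,(1,2).$$

With $u=w-p$, define

$$R(w)=\langle a_2-a_0,u\rangle_++\langle a_1-a_2,u\rangle_++\big(-\langle a_1,u\rangle-2\rho^2\big)_++\big(1-12\rho+2\rho^2+\langle a_0-p,w\rangle\big)_+ . \tag{5}$$

At $w=0$ the four terms equal $216\rho/35$, $169\rho/35$, $\rho-2\rho^2$ and $1-12\rho+2\rho^2$. These are positive rationals $\pi_i$ with sum one. Hence $R(w)=\sum_i\pi_i(1-y_i\langle x_i,w\rangle)_+$ for suitable examples $(x_i,y_i)$. After repeating examples, $R$ is an ordinary average of hinge losses.

Where the third term of (5) is inactive and the fourth is active,

$$f(p+u)=f(p)+\tfrac12\|u\|^2+h(u),\qquad h(u)=\langle a_0,u\rangle+\langle a_2-a_0,u\rangle_++\langle a_1-a_2,u\rangle_+ .$$

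At $p$ the oracle returns $a_0$. The function $h$ is linear near each of the following directions.

| direction | $\langle a_0,\cdot\rangle$ | $\langle a_1,\cdot\rangle$ | $\langle a_2,\cdot\rangle$ | $\nabla h$ |
|---|---|---|---|---|
| $(-1,0)$ | $-12$ | $5$ | $-408/35$ | $a_1$ |
| $(-1,-2)$ | $-12$ | $-1$ | $-204/35$ | $a_1$ |
| $v=(-1,-4)$ | $-12$ | $-7$ | $0$ | $a_2$ |
| $v'=(13,-18)/17$ | $156/17$ | $-7$ | $12$ | $a_2$ |

In this section we describe a cut by its affine part $q(p+u)-f(p)-\frac12\|u\|^2$. Suppose that $p$ is the best point and that $p+\bar u$ is queried. By homogeneity, the left side of (2) equals $\|\bar u\|^2+h(\bar u)$. This gives two rules.

- **(A)** If $h(\bar u)>0$, the step is null and the new cut is $\langle\nabla h(\bar u),u\rangle-h(\bar u)-\frac12\|\bar u\|^2$.
- **(B)** If $-\frac12\|\bar u\|^2<h(\bar u)<0$, the step is a NullStep2 and the new cut is the constant $-\frac12\|\bar u\|^2$.

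### 3.2 Main Results

We say that a *$\delta$-cycle starts* at an iteration if the best point is $p$, the model contains the constant cut $c_\flat=-12\delta$, and every cut of the model is one of the following:

- the cut $c_\flat$;
- the cut $c_0=\langle a_0,u\rangle$;
- an *obsolete* cut, meaning one that is below $-13\delta$ on the ball $\|u\|\le5\delta$.

**Lemma 2** *Let $\rho$ be small enough and $0<\delta<\rho^2/4$. If a $\delta$-cycle starts, then for any removal rule the next steps are null. Within four iterations a NullStep2 starts a $\delta'$-cycle with $0<\delta'\le\delta^2$.*

**Proof** Every point computed below has norm less than $5\delta$ and model affine value $-12\delta+O(\delta^2)$. Obsolete cuts can therefore be ignored. Every such point also satisfies $-\langle a_1,u\rangle\le7\delta+O(\delta^2)<2\rho^2$, so the local formula for $f$ applies.

If $c_0$ is absent, the next query is $u=0$. This restores $c_0$, and the aggregated cut is then $c_\flat$. Once both cuts are present, the minimizer is $(-\delta,0)$. The new aggregated cut and the cut given by (A) are

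$$\tilde c_1=\delta u_1+\delta^2-12\delta,\qquad c_1=\langle a_1,u\rangle-5\delta-\tfrac12\delta^2 .$$

*Case 1: $c_0$ is kept.* At $\bar u=(-\delta,-4\delta+\delta^2/6)$, the cuts $c_\flat,c_0,c_1,\tilde c_1$ all equal $-12\delta$. This point is optimal, with multipliers

$$\alpha_1=\frac{4\delta-\delta^2/6}{3},\qquad \alpha_0=\frac{5+\delta}{12-\delta}\,\alpha_1$$

on $c_1$ and $c_0$, and the rema\-ining weight on $\tilde c_1$. We have $h(\bar u)=-\frac{17}{35}\delta^2$ and $\frac12\|\bar u\|^2=\frac{17}2\delta^2+O(\delta^3)$. So (B) applies.

*Case 2: $c_0$ is not kept.* The cuts $\tilde c_1$ and $c_1$ give the minimizer $u'=(-\delta+\alpha(5+\delta),-3\alpha)$, where

$$\alpha=\frac{12\delta-\delta^2/2}{(5+\delta)^2+9}=\frac6{17}\delta-\frac{137}{1156}\delta^2+O(\delta^3).$$

Since $\tilde c_1(u')=-12\delta+\frac{30}{17}\delta^2+O(\delta^3)$, the cut $c_\flat$ is inactive there. Moreover,

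$$u'=\delta v'+O(\delta^2),\qquad \|u'\|^2=\tfrac{29}{17}\delta^2+O(\delta^3),\qquad h(u')=12\delta-\tfrac{651}{170}\delta^2+O(\delta^3).$$

Rule (A) applies. The new aggregated cut and the new cut are

$$\tilde c_2=-12\delta+\tfrac{59}{17}\delta^2-\langle u',u\rangle+O(\delta^3),\qquad c_2=\langle a_2,u\rangle-12\delta+\tfrac{253}{85}\delta^2+O(\delta^3),$$

where the remainders do not depend on $u$. Note that $\langle v,v'\rangle=\frac{59}{17}$ and $\|v\|^2=17$. Let $\bar u$ be the next minimizer.

*Case 2a: $c_1$ is not kept.* The cuts $\tilde c_2$ and $c_2$ give, to first order, the projection of $u'$ on $a_2^\perp=\mathbb Rv$. Thus $\bar u=\kappa\delta v+O(\delta^2)$ with $\kappa=59/289$. The cut $c_\flat$ is inactive because $\kappa<1$. From $c_2(\bar u)=\tilde c_2(\bar u)$ we get

$$h(\bar u)=\Big(\tfrac{59}{17}(1-\kappa)-\tfrac{253}{85}\Big)\delta^2+O(\delta^3).$$

The coefficient lies in $(-0.22,-0.21)$, whereas $\frac12\|\kappa v\|^2>0.35$. So (B) applies.

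*Case 2b: $c_1$ is kept.* Merge $\tilde c_2$ and, if present, $c_\flat$ according to their optimal multipliers. Then $\bar u$ minimizes the model made of $c_1$, $c_2$ and $c_\theta=\theta\tilde c_2+(1-\theta)c_\flat$, for some $\theta\in[0,1]$.

The system $c_1=c_2=c_\theta$ has the solution $\delta v+O(\delta^2)$. Its multipliers satisfy

$$\alpha_1a_1+\alpha_2a_2=\delta(\theta v'-v)+O(\delta^2).$$

The vector $\theta v'-v$ lies in the open positive quadrant, which lies inside the cone generated by $a_1$ and $a_2$. Hence $\alpha_1$ and $\alpha_2$ are positive and $O(\delta)$, and this solution is $\bar u$. There $c_\theta=-12\delta+O(\delta^3)$, so $h(\bar u)=-\frac{253}{85}\delta^2+O(\delta^3)$. As $\frac12\|v\|^2=\frac{17}{2}$, rule (B) applies.

In all cases the new flat cut is $-12\delta'$ with $\delta'=\|\bar u\|^2/24\le\delta^2$. The cuts $c_\flat,c_1,c_2$ and the current aggregated cut have slopes at most $13$ and values at most $-5\delta$ at the origin. They are therefore obsolete for $\delta'$, as are the cuts that were obsolete for $\delta$. ∎

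**Theorem 1** *Consider the SVM risk (5), with $\rho$ small enough and the usual hinge subgradient. For every $w_1$ in a neighborhood of the origin and every removal rule, $w_t^*=p$ for all $t\ge2$. A NullStep2 occurs at least every fourth iteration, and*

$$\mathrm{gap}_t\le12\cdot2^{-2^{\lfloor(t-2)/4\rfloor}},\qquad\text{while}\qquad f(p)-\min f\ge\tfrac34\big(f(0)-\min f\big)>0 .$$

**Proof** Near the origin all four hinges are active, and $f(p+u)=f(p)-2\rho^2+\frac12\|u\|^2$. Since $\frac12\|p\|^2=\frac52\rho^2$, we may assume $2\rho^2<\frac12\|w_1-p\|^2<3\rho^2$.

Then $w_2=p$, and iteration 2 is a descent step. It lowers the first cut and the aggregated cut to the constant $-\frac12\|w_1-p\|^2$, and it adds $c_0$. So a $\delta$-cycle starts with $\delta<\rho^2/4$. Lemma 2 now applies indefinitely, and the gap is at most $12\delta$ during a $\delta$-cycle.

Finally, $f(0)=f(p)+\rho^2/2$, and the table gives $f(p-2\rho^2(1,2))=f(p)-2\rho^2+10\rho^4$. ∎

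### 3.3 Extension of Results to Transductive SVMs

Do and Artières disable the locality measure when the risk is known to be convex, and Theorem 1 does not affect that variant. The example does, however, carry over to a non-convex problem that they solve.

Choose $w_1$ as above with $\langle p,w_1\rangle\neq0$. Add one unlabeled example $\Lambda p$, with loss $(1-\Lambda|\langle p,w\rangle|)_+$. For large $\Lambda$ this loss vanishes near $w_1$ and near all later iterates. The run on the resulting transductive SVM is unchanged, and $p$ is still not stationary.

## 4. Convergence Analysis for NRBM: Non-Convex Case

The previous example depends on exact coincidences. The next one does not. Its risk is a valley with steep walls, cut off by a roof whose height decreases to zero along the valley.

A working set of size $M$ cannot hold the floor and all $M$ walls. A step along the floor therefore overshoots some wall. Once the roof is low compared with the gap, the overshoot lands on the roof and causes a NullStep2. The gap then collapses, and the same thing happens at a smaller scale.

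### 4.1 Assumptions and Construction

Fix $M\ge1$ and use the oldest-first rule with memory $M$. The oracle returns the gradient of a piece selected by the minimum and maximum below, with ties broken arbitrarily. Define constants depending only on $M$:

$$C_0=2+2\sqrt{M+1},\quad C_1=C_0+5,\quad C_2=\big((2M+1)C_1+2MC_0\big)^2+2MC_0,$$

$$B=4(C_1+C_2+1),\qquad K=5(M+2)B .$$

We take $T$ large in terms of $M$, and then $\eta>0$ small in terms of $M$ and $T$. For $w=(x,y)\in\mathbb R\times\mathbb R^M$, let

$$R(w)=\min\Big\{\max\Big(x-\sum_iy^i,\ x+Ky^1,\dots,x+Ky^M\Big),\ \ \Big(1+\frac BT\Big)x,\ \ 5\eta+\frac{\eta^2}2-\eta x\Big\}, \tag{6}$$

and start at $w_1=(11\eta,0)$. We call the pieces, in order, the *floor*, the $M$ *walls*, the *roof* and the *starting piece*.

Put $v_0=-(1,\dots,1)$, $v_i=Ke_i$ and $\psi(y)=\max_{0\le i\le M}\langle v_i,y\rangle$. Then

$$\|y\|\le\|y\|_1\le(2M+1)\psi(y). \tag{7}$$

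We treat small perturbations of (6) and of $w_1$ simultaneously. The floor, walls and roof agree at a unique point, given by a non-singular linear system. This point persists under perturbation. The algorithm of Section 2.1 is invariant under translating $f$ and adding a constant to it, so we move this point to the origin and its value to zero. We then have

$$f=\min(\varphi,\varphi_{\rm roof},\varphi_{\rm start}),\qquad\varphi=\max_{0\le i\le M}\varphi_i,$$

where

$$\varphi_i=\tfrac12\|w\|^2+\langle a_i,w\rangle,\qquad\varphi_{\rm roof}=\tfrac12\|w\|^2+\langle a_{\rm roof},w\rangle,\qquad\varphi_{\rm start}=\beta+\tfrac12\|w-c\|^2 .$$

We allow every perturbation for which $a_i,a_{\rm roof},\beta,c,w_1$ are within $\eta^2$ of $(1,v_i)$, $(1+B/T,0)$, $5\eta$, $(\eta,0)$, $(11\eta,0)$ respectively.

Below, $o(1)$ tends to zero with $\eta$, uniformly over iterations and perturbations, with $M$ and $T$ fixed. Constants in $O(\cdot)$ depend only on $M$.

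On $U=\{0<x\le3\eta,\ \|y\|\le x\}$ we have

$$\varphi_i=x+\langle v_i,y\rangle+o(x),\qquad\varphi_{\rm roof}=x+Bx/T+o(x). \tag{8}$$

The starting piece is inactive on a neighborhood of the closure of $U$.

At $w_1$ only the starting piece is active. So $w_2=c$, and iteration 2 is a descent step. It lowers the first cut to the form (3), with $d=\|w_1-w_2\|$. We count this cut as a flat cut created at iteration 2. A *valley cut* is some $\varphi_i$ minus a non-negative constant.

Write $w_t^*=(x_t^*,y_t^*)$, and put

$$r_t=x_t^*/T,\qquad H_t=\psi(y_t^*).$$

Call iteration $t\ge2$ *regular* if

- **(i)** $0<x_t^*\le2\eta$ and $H_t\le Br_t/2$;
- **(ii)** $\mathrm{gap}_t\le r_t$;
- **(iii)** every working cut is a valley cut or a flat cut.

By (7) and (8), condition (i) implies $w_t^*\in U$ and $F_t=\varphi(w_t^*)=x_t^*+H_t+o(r_t)$. Iteration 2 is regular, and in fact $H_2=o(r_2)$ and $\mathrm{gap}_2=O(\eta^2)=o(r_2)$.

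### 4.2 Main Results

In Lemmas 3–6 we assume that iterations $2,\dots,t$ are regular. Together they show that iteration $t+1$ is regular. Let $\sigma\le t$ be the last descent step.

**Lemma 3** $\|w_{t+1}-w_t^*\|\le C_0\,\mathrm{gap}_\sigma\le C_0r_t$.

**Proof** Write $w^*=w_\sigma=w^*_t$, and let $\sigma\le k\le t$. Consider a flat cut $q$ with center $z$ in the model at iteration $k$.

When it was created, its locality measure was at least the gap and its center was the best point. Since then, the best point has moved at most $M$ times. By Lemma 1 and the Cauchy–Schwarz inequality, its current measure satisfies

$$s\ge\mathrm{gap}_k+\frac{\|w^*-z\|^2}{2M}.$$

Using $q(w^*)\le F_k-s$, we obtain for every $w$

$$q(w)\le F_k-s+\|w^*-z\|\,\|w-w^*\|+\tfrac12\|w-w^*\|^2\le\ell_k+\tfrac{M+1}2\|w-w^*\|^2 .$$

The aggregated cut has center $w_k$ and minimum at most $\ell_k$. So it is at most $\ell_k+\frac12\|w-w_k\|^2$.

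Take $\hat w=w^*-(2\,\mathrm{gap}_\sigma,0)$. The $x$-derivative of each $\varphi_i$ exceeds $1/2$ near the origin. Every valley cut at $\hat w$ is therefore at most $F_\sigma-\mathrm{gap}_\sigma\le\ell_k$.

By strong convexity, the model at $\hat w$ is at least $\ell_k+\frac12\|\hat w-w_{k+1}\|^2$. Comparing with the three upper bounds gives

$$\|w_{k+1}-\hat w\|\le\max\big(\|w_k-\hat w\|,\ \sqrt{M+1}\,\|w^*-\hat w\|\big).$$

Induction from $w_\sigma=w^*$ proves the first inequality. The second follows from (ii) and $r_\sigma=r_t$. ∎

For large $T$, Lemma 3 shows that $w_{t+1}\in U$, and that $r_k$ changes by a factor of at most two over $M+1$ iterations.

We record two further consequences for $2\le k\le t$. Let $\mu_k^i$ be the total multiplier of the cuts coming from $\varphi_i$, and let $\mu_k=\sum_i\mu_k^i$. Since $w_{k+1}$ is an average of centers,

$$w_{k+1}=z_k-\sum_i\mu_k^i(a_i+z_k),\qquad a_i+z_k=(1,v_i)+o(1), \tag{9}$$

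where $z_k$ is a convex combination of $w_k$ and the centers of the flat cuts in the working set.

If $\mu_k^i>0$, then $\varphi_i(w_{k+1})\ge\ell_k\ge F_k-r_k$. By (8) and Lemma 3,

$$\mu_k^i>0\ \Longrightarrow\ \langle v_i,y_{k+1}\rangle\ge H_k-(C_0+2)r_k. \tag{10}$$

**Lemma 4** *If the oracle selects the roof at $w_{t+1}$, then iteration $t+1$ is a NullStep2. In particular, (iii) holds at $t+1$.*

**Proof** By (i), (8) and Lemma 3,

$$\varphi_{\rm roof}(w_{t+1})-F_t\ge(B/2-2C_0)r_t-o(r_t)\ge r_t .$$

So a step that selects the roof is null.

Suppose first that the working set at iteration $\sigma$ contains a flat cut. It was created at most $M$ iterations earlier. At that time the gap was $o(r_t)$, by (3) and Lemma 3, or by the bound on $\mathrm{gap}_2$. Hence $\mathrm{gap}_\sigma=o(r_t)$. Lemma 3 now gives $\varphi(w_{t+1})=F_t+o(r_t)<\varphi_{\rm roof}(w_{t+1})$, so the roof is not selected.

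Otherwise, all flat cuts used in iterations $\sigma,\dots,t$ have center $w^*=w_t^*$. For these iterations,

$$w_{k+1}-w^*=\tilde\alpha_k(w_k-w^*)-\sum_i\mu_k^i(a_i+w^*),$$

where $\tilde\alpha_k\ge0$ is the multiplier of the aggregated cut. Thus $w^*-w_{t+1}$ is a non-negative combination of the vectors $a_i+w^*$. It is non-zero if the roof is selected.

Each of these vectors has inner product $1+B/T+o(1)>0$ with $a_{\rm roof}+w^*$. Therefore $\langle a_{\rm roof}+w^*,w_{t+1}-w^*\rangle<0$. This is condition (2) for the gradient $a_{\rm roof}+w_{t+1}$. ∎

**Lemma 5** *Condition (i) holds at $t+1$.*

**Proof** By Lemmas 3 and 4, $w_{t+1}^*\in U$ and $F_{t+1}=\varphi(w^*_{t+1})$. Since $F_{t+1}\le F_2=\eta+o(\eta)$, equation (8) gives $x_{t+1}^*\le2\eta$.

Let $\tau\le t+1$ be the last iteration with $H_\tau\le C_1r_\tau$. If $\tau=t+1$ we are done. Otherwise put $r=r_\tau$, and consider the convex function

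$$V(x,y)=\|y\|^2+r\,(x_\tau^*-x).$$

The point $w_{\tau+1}$ and the best points of iterations $\max(2,\tau-M),\dots,\tau$ lie within $2MC_0r$ of $w_\tau^*$. By (7), $V\le C_2r^2$ at all of them.

We show by induction that $V(w_k)\le C_2r^2$ for $\tau<k\le t+1$. Suppose this holds up to some $k\le t$. It then holds at $w_k^*$ and at every flat center in use, and by convexity at $z_k$. In particular $x_k^*\ge x_\tau^*-C_2r$, so $r_k\ge r/2$ for large $T$.

Since $H_k>C_1r_k$, (10) gives $\langle v_i,y_{k+1}\rangle\ge3r_k$ whenever $\mu_k^i>0$. Write $z_k=(z^x,z^y)$. From (9),

$$\|z^y\|^2\ge\|y_{k+1}\|^2+4\mu_kr_k,\qquad x_{k+1}\ge z^x-2\mu_k .$$

Hence $V(w_{k+1})\le V(z_k)-4\mu_kr_k+2\mu_kr\le V(z_k)$, which completes the induction.

It follows that $x_{t+1}^*\ge x_\tau^*-C_2r$ and $r_{t+1}\ge r/2$. Finally, $F_{t+1}\le F_\tau$ and (8) give

$$H_{t+1}\le H_\tau+x_\tau^*-x_{t+1}^*+o(r_{t+1})\le2(C_1+C_2+1)\,r_{t+1}=Br_{t+1}/2 .\qquad∎$$

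**Lemma 6** *Condition (ii) holds at $t+1$.*

**Proof** Put $r=r_{t+1}$ and suppose that $\mathrm{gap}_{t+1}>r$. Then all earlier gaps exceed $r$, and so $r=o(r_2)$. Let $\tau$ be the last iteration before $t+1$ with $r_\tau\ge2r$. We have $r_\tau\le3r$, and $r<r_k<2r$ for $\tau<k\le t$.

*The iterates stay below the roof.* No NullStep2 occurs in iterations $\tau+1,\dots,t+1$, because it would make the gap $O(r^2)<r$. By Lemma 4, the roof is never selected in these iterations. Hence (8) and (7) give

$$\psi(y_k)\le3Br,\qquad\|y_k\|=O(r)\qquad(\tau+1<k\le t+1). \tag{11}$$

In the window $\tau+M<k\le t$ there are no flat cuts. So (9) becomes

$$x_{k+1}=x_k-\mu_k+o(\mu_k),\qquad y^i_{k+1}=y_k^i+\mu_k^0-K\mu_k^i+o(\mu_k). \tag{12}$$

By Lemma 3, each $\mu_k$ is $O(r)$, and $x$ decreases over the window by $Tr+O(r)$. Thus $Tr/2\le\sum_k\mu_k\le2Tr$, and the errors in (12) sum to $o(r)$.

*Every piece is used.* Split the window into two consecutive blocks, each of total weight at least $Tr/5$. Summing (12) over either block and using (11) gives

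$$K\sum_k\mu_k^i=\sum_k\mu_k^0+O(r)\qquad(1\le i\le M).$$

So each of the $M+1$ pieces has total weight at least $(Tr/10-O(r))/K$ in each block. For large $T$, each piece therefore has a positive multiplier in more than $M$ iterations of each block.

Whenever wall $i$ has a positive multiplier, (10) gives $Ky_{k+1}^i\ge-Br$. In the other iterations, $y^i$ does not decrease, apart from the error in (12). Hence, throughout the second block,

$$Ky_k^i\ge-Br-o(r)\qquad(1\le i\le M). \tag{13}$$

*A floor step overshoots.* A cut stays in the working set for only $M$ iterations. So the oracle selects the floor at some iteration $k$ of the second block. The new cut is at least $F_k$ at $w_k$, and at most $\ell_k<F_k-r$ at $w_{k+1}$. By convexity of this cut and by (9),

$$r\le\langle a_0+w_k,\,w_k-w_{k+1}\rangle=\sum_i\mu_k^i\langle a_0+w_k,\,a_i+w_k\rangle .$$

The inner product is $M+1+o(1)$ for $i=0$, and $1-K+o(1)<0$ for each wall. Hence $\mu_k^0\ge r/(M+2)$.

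The working set has at most $M$ cuts, and one of them comes from the floor. Some wall $i$ is therefore absent, and $\mu_k^i=0$. By (12) and (13),

$$\psi(y_{k+1})\ge Ky_{k+1}^i\ge\frac{Kr}{M+2}-Br-o(r)=4Br-o(r).$$

This contradicts (11). ∎

**Theorem 2** *Let $M\ge1$. Use the oldest-first rule with memory $M$ and an oracle that returns the gradient of an active piece. There is a non-empty open set of starting points in $\mathbb R^{M+1}$ and coefficients of the $M+3$ affine pieces in (6) on which the following hold.*

1. *The iterates $w_t$, $t\ge2$, stay in a compact set on which $\operatorname{dist}(0,\partial f(w))\ge1/2$.*
2. *$f(w_t^*)\ge\min f+1/3$ for every $t$, although $\mathrm{gap}_t\to0$.*
3. *NullStep2 occurs infinitely often.*

**Proof** By Lemmas 3–6, every iteration $t\ge2$ is regular and $w_t\in U$. On the closure of $U$, every subgradient of $f$ is a convex combination of the vectors $w+a_i$ and $w+a_{\rm roof}$. Its first coordinate is therefore at least $1/2$. This proves the first claim.

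We have $F_t>0$, whereas $f(-1,0)\le\varphi(-1,0)=-\frac12+o(1)$. Together with Lemma 1, this proves the second claim.

If H2 held, Theorem 3(b) below would give a stationary cluster point, contradicting the first claim. ∎

## 5. Convergence Analysis for NRBM Under H2

### 5.1 Sufficient Conditions

We use the following noiseless case of a result of Davis et al. (2020, Theorem 3.2 and Section 5). Let $f$ be locally Lipschitz and semi-algebraic, and let $z_{k+1}=z_k-\alpha_kd_k$. Suppose that:

- the sequences $z_k$ and $d_k$ are bounded;
- $\alpha_k\ge0$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$;
- $\operatorname{dist}(d_k,\partial f(\bar z))\to0$ along every subsequence on which $z_k\to\bar z$.

Then every cluster point of $(z_k)$ is stationary.

**Theorem 3** *Assume H1 and H2.*

*(a) For any removal rule, if $w_t^*$ converges, its limit is stationary.*

*(b) For the oldest-first rule with finite memory, if $R$ is semi-algebraic, every cluster point of $w_t^*$ is stationary.*

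**Proof** By Lemma 1, $\tilde s_t$, $\|w_{t+1}-w_t^*\|$ and $\|w_{t+1}-w_t\|$ all tend to zero.

(a) Let $w_t^*\to\bar w$, so that $w_t\to\bar w$ too. Unrolling the aggregation gives convex weights $\beta_j^t$ such that

$$w_{t+1}=\sum_{j\le t}\beta_j^tz_j,\qquad\tilde s_t=\sum_{j\le t}\beta_j^ts_j^t .$$

Here $z_j$ is the center of cut $j$, and $s_j^t$ is its locality measure, which we keep updating after the cut is removed.

For fixed $j$, the measure $s_j^t$ is non-decreasing in $t$. If it ever becomes positive, then $\beta_j^t\to0$. If it is always zero, then $w_j=\bar w$ and the cut is not flat, so $-z_j\in\partial R(\bar w)$.

For large $j$, H2 gives $-z_j\in\partial R(w_j)$. Its distance to $\partial R(\bar w)$ tends to zero by upper semicontinuity. Since $\partial R(\bar w)$ is closed and convex, $-\bar w\in\partial R(\bar w)$.

(b) Eventually the working set contains no flat cut. From then on, $w_{t+1}=w_t-\mu_td_t$ with $0\le\mu_t\le1$, where $d_t-w_t$ is a convex combination of subgradients of $R$ at the last $M$ iterates.

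If $\sum\mu_t<\infty$, the iterates converge and (a) applies. Otherwise, divide step $t$ into $t^2$ equal parts. The new step sizes are square summable but not summable. Since $\|w_{t+1}-w_t\|\to0$, upper semicontinuity gives the last hypothesis of the quoted result. That result proves the claim. ∎

### 5.2 A Lipschitz Counterexample

The locality measure adds squared step lengths. It can therefore tend to zero while the best point travels an infinite distance.

**Theorem 4** *Fix $M\ge1$ and use the oldest-first rule with memory $M$. There are a Lipschitz risk on $\mathbb R^2$ and a starting point with the following properties. The objective is smooth near every iterate, and every iteration $t\ge2$ is a descent step, so H1 and H2 hold. The cluster points of $w_t^*$ form the unit circle, and none of them is stationary.*

**Proof** *The points.* Take $h_2>0$ small in terms of $M$, and set $h_{t+1}=h_t-h_t^2/2$. Then $h_t\downarrow0$ and $\sum h_t=\infty$.

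Choose points $w_t$, $t\ge2$, turning counterclockwise, with $\|w_t\|=1+h_t$ and $\|w_{t+1}-w_t\|=h_t$. They accumulate at every point of the unit circle. Let $\nu_t$ and $\tau_t$ be the outward radial and counterclockwise tangent unit vectors at $w_t$. Put

$$g_t=(w_t-w_{t+1})/h_t=-\tau_t+O(h_t)\qquad(t\ge2).$$

Also put $\nu_1=\nu_2$, $g_1=\sqrt{2h_2}\,\nu_1$ and $w_1=w_2+g_1$.

*The risk.* Choose disjoint closed balls around the points $w_t$, with radii $\rho_t\to0$, inside $\{1<\|w\|<3\}$. Let $\chi$ be a smooth function supported in the unit ball, with $0\le\chi\le1$ and $\chi(0)=1$. Define

$$R(w)=\|w\|-\tfrac12\min(\|w\|,3)^2+\sum_t\rho_t^2\,\sin\!\Big(\frac{\langle g_t-\nu_t,w-w_t\rangle}{\rho_t^2}\Big)\,\chi\Big(\frac{w-w_t}{\rho_t}\Big).$$

The $t$-th summand has gradient $\kappa(w)(g_t-\nu_t)+O(\rho_t)$ with $|\kappa|\le1$. So $R$ is Lipschitz, $f(w_t)=\|w_t\|$ is strictly decreasing, and $\nabla f(w_t)=g_t$.

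Fix $\bar w$ on the unit circle, with unit vectors $\bar\nu$ and $\bar\tau$. For balls approaching $\bar w$, we have $g_t-\nu_t\to-\bar\tau-\bar\nu$, which is orthogonal to $\bar\nu-\bar\tau$. Hence $\langle\nabla f(w),\bar\nu-\bar\tau\rangle\to1$ as $w\to\bar w$ off the circle. The gradient formula for the Clarke subdifferential may ignore a null set. Every $g\in\partial f(\bar w)$ therefore satisfies $\langle g,\bar\nu-\bar\tau\rangle=1$, and $\bar w$ is not stationary.

*The run.* We claim that at each iteration $t\ge2$ the query is $w_t$ and, after lowering, the aggregated cut is $1+\frac12\|w-w_t\|^2$ with locality measure $h_t$. This holds at $t=2$.

Given the claim at $t$, the aggregated cut and the raw cut alone give the minimizer $w_t-h_tg_t=w_{t+1}$. The minimum is $1+h_t^2/2$, and the raw cut has multiplier $h_t$. At the next descent step the aggregated measure becomes $(1-h_t)h_t+h_t^2/2=h_{t+1}$. The cut is then lowered to the minimum value $F_{t+1}-h_{t+1}=1$, as claimed.

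It remains to check that the older working cuts $q_j$ are inactive at $w_{t+1}$.

For $j\ge2$ with $0<t-j<M$, we have $\langle g_j+w_t-w_j,g_t\rangle\ge1/2$ when $h_2$ is small. Also $q_j(w_t)\le\ell_{t-1}=1+h_{t-1}^2/2$. Therefore

$$q_j(w_{t+1})\le1+\tfrac12h_{t-1}^2-\tfrac12h_t+\tfrac12h_t^2<1+\tfrac12h_t^2 .$$

Cut 1 coincides with the aggregated cut at $t=2$. For $t\ge3$ it has center $w_2$ and locality measure $h_t+\sum_{k=2}^{t-1}h_k^2$. Therefore

$$q_1(w_{t+1})\le1-\sum_{k=2}^{t-1}h_k^2+h_t\sum_{k=2}^{t-1}h_k+\tfrac12h_t^2<1+\tfrac12h_t^2 .\qquad∎$$

Theorem 4 contradicts Theorem 6 of Do and Artières (2012) for the algorithm as printed. The proof of that theorem appears in a separate technical report, which we have not examined.

## 6. Conclusion

Assumption H2 cannot be removed from the analysis of NRBM. It fails on a linear SVM for every memory policy. With the oldest-first rule, it fails on an open set of piecewise linear problems for every memory size. In both cases the gap vanishes and the method never approaches a stationary point. For the oldest-first rule, H2 is sufficient on semi-algebraic Lipschitz risks and insufficient on general Lipschitz risks.

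Our examples do not cover the line search variants of NRBM. It also remains open whether failure on an open set of problems can occur with full memory, or, for $M\ge2$, with the removal rule based on inactivity counts that Do and Artières implemented.
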